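# Maximizing the Number of Visited States in a Markov Decision Process Is NP-Hard to Approximate within Any Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the exploration of a known directed network in which an agent moves freely from some nodes and follows fixed transition probabilities from the others, that is, a finite Markov decision process. First, it shows that, for every $\varepsilon>0$, it is NP-hard to distinguish networks where some policy visits an expected fraction $1-\varepsilon$ of the nodes in one episode from networks where no policy visits more than an expected fraction $\varepsilon$. Second, it deduces that constant-factor approximation is NP-hard for finite-horizon coverage, for discounted one-time rewards, and for the expected time needed to visit half of the nodes. Unless NP has quasi-polynomial-time algorithms, a factor $(\log n)^c$ is also out of reach on $n$ nodes, for a small absolute constant $c>0$. In contrast, orienteering and quota tours on deterministic directed graphs have constant-factor approximations. Finally, the maximum expected state entropy of a single trajectory is shown to be NP-hard to approximate within any additive constant. The time needed to visit *all* the nodes is not covered by these results.

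## 1 Introduction

### 1.1 General introduction

Lebichot, Guex, Kivimäki and Saerens [1] consider an agent travelling from a source to a goal in a network where some nodes are **constrained**: their transition probabilities are set by the environment. They measure exploration by the relative entropy of the distribution over paths. Under this measure, constrained nodes cause little difficulty. Lagrange duality absorbs them into the edge costs, and what remains is an ordinary randomized shortest-paths problem.

Path entropy measures how unpredictable the agent is. Here we measure how much of the network it actually *sees*, by counting the distinct nodes on its path. Without constrained nodes, this leads to relatives of the traveling salesman problem, which can be approximated within constant factors. Our question is whether constrained nodes are again harmless.

The answer is negative unless P = NP. This holds even when the network is fully known, all nodes are equally valuable, and each constrained node simply picks a successor uniformly at random.

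### 1.2 Why count the visited nodes?

This objective arises in several areas.

- **One-time rewards.** A parcel can be delivered only once. Blum et al. [2] introduced the discounted-reward traveling salesman problem as a deterministic model of Markov decision processes (MDPs) with such rewards. They gave constant-factor algorithms for it and for orienteering on undirected graphs, and raised the extension to probabilistic transitions.
- **Exploration in reinforcement learning.** The entropy of the *expected* state frequencies can be maximized efficiently [3]. Mutti, De Santi and Restelli [4] argue for the entropy of the frequencies along a *single* trajectory, and show that its exact maximization is NP-hard.
- **Covering under uncertainty.** Visiting a set of targets in minimum expected time is NP-hard in MDPs [5], and PSPACE-complete for biased random walks on directed graphs [6].

### 1.3 Adding constrained nodes to routing problems

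On deterministic directed graphs, constant factors are known for the traveling salesman problem [7] and, since recently, for orienteering, quota tours and quota strolls [8]. Unbounded hardness is known for richer objectives, such as time windows [8] or submodular rewards, where many nodes share one prize [9, 10]. Those lower bounds already hold without randomness. On the algorithmic side, Rohwedder and Zenklusen [11] extend approximation guarantees for submodular orienteering to MDPs. To our knowledge, a constant factor had not been ruled out for MDPs in which each node carries its own prize.

The difficulty is that a network has no memory beyond the current node. If two gadgets share a valuable node, the agent can enter it from one gadget and leave through the other. This defeats the usual reductions from covering problems. Our construction allows such moves, and relies on three ingredients.

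The first is a **room** containing many copies of a smaller network. If a given formula is satisfiable, the agent can traverse almost every copy exactly once. If not, it cannot spread its effort evenly over the copies, even with many traversals of each. The room is a stochastic assignment problem, similar in spirit to the online matching problems studied in [12].

The second is a **clock**. It limits the expected number of moves in a room without counting them, yet lets the agent finish almost every room. The clock is an excited random walk [13], and its analysis uses the martingale argument of Zerner [14].

The third is **nesting**, which accumulates the small imbalance over many levels. We borrow this general idea from the recursive lower bound of Halperin and Krauthgamer [9].

### 1.4 Contributions and organization of the paper

The contributions are the following.

- A gap between almost complete and almost no coverage is shown to be NP-hard to detect (Theorem 1).
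- Four exploration problems are shown to have no constant-factor approximation unless P = NP (Theorem 2). Under this assumption, the guarantees of [2] do not extend to general MDPs.
- The exact hardness result of [4] is strengthened to every additive constant (Theorem 2).

Section 2 states the main result. Sections 3 and 4 introduce the room and the clock, and Section 5 nests them. Section 6 gives the consequences for Markov decision problems, and Section 7 concludes. The longer proofs are in the Appendix.

## 2 The exploration problem

### 2.1 Background and notation

A **network** is a finite directed graph with a source node and an absorbing goal node. Every node other than the goal is either **constrained** or **unconstrained**. At a constrained node, the successor is drawn from a given rational distribution. At an unconstrained node, it is chosen by a **policy**, which may randomize and use the whole history. An **episode** is a run from the source to the goal.

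A network is an MDP with one state per node. A constrained node has a single action, and an unconstrained node has one deterministic action per outgoing edge.

We write $x^+=\max(x,0)$ and $[R]=\{1,\dots,R\}$. Logarithms are natural. The length of a formula $F$ is $|F|\ge2$.

### 2.2 The main result

**Theorem 1.** *There are an absolute constant $A$ and a deterministic algorithm with the following property. Given a 3-CNF formula $F$ and an integer $g\ge4$, it builds in time $|F|^{g^A}$ a network with $n$ nodes, whose constrained nodes choose uniformly among their successors, such that:*

*(a) Under every policy, an episode makes at most $2n$ node visits in expectation.*

*(b) If $F$ is satisfiable, some policy visits at least $(1-1/g)\,n$ distinct nodes in expectation in one episode.*

*(c) If $F$ is unsatisfiable, every policy running an adaptively chosen number $M\ge1$ of episodes visits at most $\mathbb E[M]\,n/g$ distinct nodes in expectation.*

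### 2.3 The label cover problem

We use one external result. It follows from the PCP theorem [15] and parallel repetition [16], applied to the regular clause–variable game of Feige [17].

A **label cover** instance has a set $\mathcal X$ of variables and a set $\mathcal Q$ of **tests**. A test $e=(u,v)$ involves two distinct variables and has a nonempty relation $\Pi_e\subseteq[R]^2$. A labeling $(a_u)_{u\in\mathcal X}$ passes $e$ if $(a_u,a_v)\in\Pi_e$.

**Label cover theorem.** *For $0<\sigma<1/2$, a 3-CNF formula $F$ can be transformed in time $|F|^{O(\log(1/\sigma))}$ into an instance with $1/\sigma\le R\le\sigma^{-O(1)}$ and $|\mathcal X|\le\sigma|\mathcal Q|$, where each variable belongs to at most $R$ tests. If $F$ is satisfiable, some labeling passes every test. Otherwise, no labeling passes more than $\sigma|\mathcal Q|$ tests.*

This form is obtained with $k=O(\log(1/\sigma))$ repetitions, which give degrees $3^k$ and $5^k$, and $R=7^k$ labels.

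We apply it with $m=9g^2$ and $\sigma=10^{-7}m^{-2}$, so that $10^7m^2\le R\le g^{O(1)}$. The remaining parameters are

$$
\kappa=R^{-2},\quad \Delta=R^{-3},\quad \rho=R^{-16},\quad d=R^{23},\quad \eta=R^{-25},\quad L=2^{1/\eta^2},
$$

$$
s=R|\mathcal X|+|\mathcal Q|,\qquad q=(1-\eta)/s .
$$

## 3 Encoding a formula in a room

### 3.1 Definition of the room

A **block** is a subnetwork with one entrance and one exit. A **traversal** is a run from the entrance to the exit. A **room** consists of an unconstrained node, its **hub**, and $2s$ disjoint copies of a block, its **ports**.

Half of the ports are **receivers**. There is one receiver $(u,a)$ for each variable $u$ and label $a\in[R]$, and one receiver $\bar e$ for each test $e$.

The other half are **senders**, each with a set of actions. An action has one *intended* receiver and possibly some *stray* receivers. Each stray receiver is reached with probability $\rho$, and the intended one with the remaining probability.

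- Each variable $u$ has $R-1$ **label senders**. They may intend any receiver $(u,a)$. The stray receivers are all the $\bar e$ such that $e$ involves $u$.
- Each test $e=(u,v)$ has one **test sender**, also denoted $e$. It selects a pair $(a,b)\in\Pi_e$ and intends one of $\bar e$, $(u,a)$ and $(v,b)$. The other two are stray.
- Each variable has one **spare sender**. It may intend any receiver, and has no stray receivers.

A **round** proceeds as follows. From the hub, the agent chooses a sender and traverses it. At its exit, the agent chooses an action, represented by a constrained node. This node leads to a receiver, which the agent traverses. The round ends at the exit of the receiver.

A **play** on a room is a random sequence of complete rounds, whose number has finite expectation. The agent's choices, including when to stop, may depend on the past and on outside randomness. We only require that each move from a constrained node has its prescribed law conditionally on everything before it. A play on a block is defined in the same way, with traversals in place of rounds.

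The restriction of a play to any room or port inside it is again a play. We write $N_p$ for the number of traversals of port $p$.

### 3.2 The room of a satisfiable formula

Given a satisfying labeling, the agent first fills all the label receivers of each variable except the one carrying its label. It then runs the tests, and the empty receivers absorb most stray outcomes.

**Lemma 1.** *If $F$ is satisfiable, there is an adaptive schedule of $s$ rounds, ignoring what happens inside the ports, under which the expected fraction of untraversed ports is at most $2\eta$. Moreover, $\mathbb E[N_p^2]\le1+8R^{-24}$ for every port $p$.*

The proof is in Appendix A.

### 3.3 The room of an unsatisfiable formula

Suppose that every port $p$ carries a quantity $W_p$, called its **work**, with the following property.

> **(W)** The work $W_p$ starts at $0$, never decreases, and changes only during traversals of $p$. Conditionally on the past at the start of such a traversal, its expected increase is at most $1$.

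The next lemma says that the agent cannot bring all ports close to a common level $w$ without wasting traversals.

**Lemma 2.** *Let $F$ be unsatisfiable, assume (W), and let $1/(4m)\le w\le8m$. With $Y_p=\min(W_p,w)$ evaluated at the end, every play on the room satisfies*

$$
\frac1{2s}\sum_p\mathbb E\Big[\underbrace{N_p-Y_p}_{\text{waste}}+\underbrace{(w-\kappa-Y_p)^+}_{\text{shortfall}}\Big]\ \ge\ R^{-19}. \tag{1}
$$

Intuitively, the last round of a variable may stray into the receivers of its tests. It is therefore safe only if played before those tests are finished. Once it is played, few label receivers of the variable still have space. The last round of a test is safe only if it finds a compatible pair among these. If most rounds were safe, we would obtain a good labeling. The proof is in Appendix B.

## 4 Limiting the number of rounds by a clock

### 4.1 Definition of the blocks

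We define blocks $B_0,\dots,B_d$. The block $B_0$ is a directed path of $h$ nodes, called a **corridor**. Its length $h$ is chosen in Section 5.3.

For $i\ge1$, the block $B_i$ contains $L$ rooms whose ports are copies of $B_{i-1}$. Their hubs are numbered $1,\dots,L$. Hub $1$ is the entrance, and an additional node, hub $L+1$, is the exit. At hub $j\le L$, the agent has two possibilities.

- It may **play a round** in room $j$. The round is followed by a constrained node, which leads to hub $j+1$ with probability $q$ and back to hub $j$ otherwise.
- It may **toss**. A constrained node then leads to hub $j+1$ or to hub $\max(j-1,1)$, each with probability $1/2$.

The **coverage** $K$ of a block or room is the fraction of its corridors traversed at least once.

The **work** $W$ of a corridor is its number of traversals. The work of a room is $q$ times the number of rounds played in it. Since each round traverses two ports,

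$$
W_{\text{room}}=(1-\eta)\,\frac1{2s}\sum_pN_p. \tag{2}
$$

For $i\ge1$, the work of $B_i$ is the average work of its $L$ rooms.

### 4.2 Bounding the work of a traversal

**Lemma 3.** *Under every policy, a traversal of $B_i$ has finite expected length. For $i\ge1$, conditionally on the past at its start, it contains in expectation at most $L/q$ rounds and at most $(L+1)^2$ tosses from its own hubs. In particular, every block satisfies (W).*

*Proof.* We argue by induction, the case $i=0$ being clear. A round raises the hub index by $q$ in expectation, and a toss does not lower it in expectation. A toss raises the square of the index by at least $1$ in expectation, and a round never lowers it. The index stays between $1$ and $L+1$. Summing these increments over a bounded number of decisions, and letting the bound grow, gives both estimates. ∎

By Lemma 3, $\mathbb E[W_p]\le\mathbb E[N_p]$ for each port. A corridor has $K\le W$. Induction using (2) therefore shows that, for every play on $B_i$ or on one of its rooms,

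$$
\mathbb E[K]\le(1-\eta)^{-i}\,\mathbb E[W]\le\tfrac32\,\mathbb E[W]. \tag{3}
$$

### 4.3 Finishing almost every room

Lemma 3 allows only $s/(1-\eta)$ rounds per room on average, and the clock may eject the agent after any round. Still, almost all of this allowance can be used evenly. Call a room **finished** once $s$ rounds have been played in it during the current traversal.

**Lemma 4.** *Suppose the agent plays a round whenever its current room is unfinished, and tosses otherwise. When it reaches the exit, the expected fraction of unfinished rooms is at most $4\eta$.*

The proof is in Appendix C. Constrained nodes are essential here. In a deterministic network, a round that returns to its hub could be repeated indefinitely.

## 5 Amplifying the gap by nesting

### 5.1 The satisfiable case

Let $\pi_0$ be the only policy on a corridor. The policy $\pi_i$ on $B_i$ follows the rule of Lemma 4 and uses the schedule of Lemma 1 in each room. Every traversal of a port is a fresh, independent run of $\pi_{i-1}$.

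**Proposition 1.** *If $F$ is satisfiable, one traversal of $B_d$ under $\pi_d$ has $\mathbb E[K]\ge1-6R^{-2}$. The number of traversals of each corridor has second moment at most $2$.*

*Proof.* For the analysis, draw the outcomes of the full schedule of each room in advance. The rounds actually played form an initial part of it. By Lemmas 1 and 4, the expected fraction of untraversed ports of $B_i$ is at most $6\eta$. The runs inside a port $p$ are independent of $N_p$. Hence each level multiplies the expected coverage by at least $1-6\eta$, and $(1-6\eta)^d\ge1-6R^{-2}$.

Fix a corridor inside $p$, and let $Z_j$ count its traversals during the $j$-th run through $p$. By independence and the Cauchy–Schwarz inequality,

$$
\mathbb E\Big[\Big(\sum_{j\le N_p}Z_j\Big)^2\Big]\le\mathbb E[N_p^2]\,\mathbb E[Z_1^2].
$$

Over all levels, this gives the bound $(1+8R^{-24})^d\le2$. ∎

### 5.2 The unsatisfiable case

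The agent may now allocate traversals adaptively at every level. We control this by attaching a Lagrange parameter $\lambda$ to the work. Define

$$
\Gamma_i(\lambda)=1-\frac id+\frac1{m\lambda}.
$$

**Proposition 2.** *If $F$ is unsatisfiable, then for $0\le i\le d$, every $\lambda>0$ and every play on $B_i$,*

$$
\mathbb E\big[(K-\lambda W-\Gamma_i(\lambda))^+\big]\le\eta. \tag{4}
$$

Optimizing over $\lambda$, this roughly says that $K\le1-i/d+2\sqrt{W/m}$. This bound is strictly concave in $W$, so a room could attain it only by giving all its ports the same work. Lemma 2 forbids this, which lowers the bound at the next level. The proof is in Appendix D.

### 5.3 The complete procedure

*Proof of Theorem 1.* The algorithm performs the following steps.

1. It computes the label cover instance and forms $B_d$. The entrance is the source and the exit is the goal.
2. The probabilities at each constrained node have a common denominator $D\le s/\eta$. They are realized by a uniform choice among $D$ new nodes, each with a single successor.
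3. It takes a bound $t$ on both the number of nodes outside the corridors and the expected number of visits to them in an episode. By the construction and Lemma 3, we may take $t=(sLR)^{O(d)}$, independently of $h$ and of the policy. It then sets $h=Rt^2$.

The size of the network and the running time are $(sLR)^{O(d)}\le|F|^{g^{O(1)}}$. At most $t\le n/R$ nodes lie outside the corridors.

There are $(2sL)^d$ corridors. By Lemma 3, an episode makes at most $(2L/q)^d\le\frac32(2sL)^d$ corridor traversals in expectation. The expected number of node visits is therefore at most $\frac32n+t\le2n$, which proves (a).

If $F$ is satisfiable, Proposition 1 gives an expected visited fraction of at least $(1-6R^{-2})(1-1/R)\ge1-1/g$. This proves (b).

For (c), we may assume $\mathbb E[M]<\infty$. Lemma 3 gives $\mathbb E[W]\le\mathbb E[M]$. Apply Proposition 2 with $i=d$ and $\lambda=1/(3g)$. Since $m=9g^2$, the expected visited fraction is at most

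$$
\frac1R+\eta+\frac1{3g}+\frac{\mathbb E[M]}{3g}\ \le\ \frac{\mathbb E[M]}g. \qquad ∎
$$

## 6 Application to Markov decision problems

### 6.1 Five exploration objectives

In each of the following problems, the agent starts at the source and each step takes one unit of time. The parameters $H$ and $\gamma$ are part of the input. The last two problems have no absorbing goal.

1. **Episodic coverage.** Maximize the expected number of distinct nodes visited in an episode.
2. **Finite-horizon coverage.** Maximize the expected number of distinct nodes visited within $H$ steps.
3. **Discounted one-time rewards.** Maximize $\mathbb E\sum_v\gamma^{\tau_v}$, where $0<\gamma<1$ and $\tau_v$ is the time of the first visit to $v$, possibly infinite.
4. **Partial cover time.** In a strongly connected network, minimize the expected time until at least half of the nodes have been visited.
5. **Single-trajectory entropy.** Maximize the expected entropy of the empirical distribution of the first $H$ nodes of the trajectory.

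Without constrained nodes, Problem 1 is solved by contracting strongly connected components. Problems 2 and 4 are then cases of directed orienteering and quota stroll [8].

### 6.2 Hardness of approximation

**Theorem 2.** *It is NP-hard to approximate the optimal value of Problems 1–4 within any constant factor, and that of Problem 5 within any additive constant.*

*Moreover, there is an absolute constant $c>0$ such that the following holds unless every problem in NP has a deterministic quasi-polynomial-time algorithm. On networks with $n$ nodes, no deterministic quasi-polynomial-time algorithm approximates Problems 1–4 within a factor $O((\log n)^c)$, or Problem 5 within an additive error $c\log\log n$.*

*Proof.* Take the network of Theorem 1 with $g\ge8$.

*Problems 1–3.* Let $H=8n$ and $\gamma=1-1/(8n)$. If $F$ is unsatisfiable, all three values are at most $n/g$. Suppose $F$ is satisfiable. By (a) and Markov's inequality, truncating at $H$ loses at most $n/4$ in expectation. Discounting also loses at most $n/4$, because $\gamma^\tau\ge1-\tau/(8n)$. All three values are thus at least $n/2$.

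*Problem 4.* Join the goal to the source by a directed path of $\lfloor n/2\rfloor$ new nodes. The network becomes strongly connected.

If $F$ is satisfiable, each episode visits at least $n/2$ old nodes with probability at least $1-2/g\ge1/2$. Together with the new path, this is enough. By Wald's identity, repeating episodes succeeds within $5n$ expected steps.

If $F$ is unsatisfiable, success requires at least $n/4$ old nodes. Let $M$ be the number of episodes started, and complete the last one arbitrarily. By (c), $\mathbb E[M]\ge g/4$. Each return to the source takes at least $n/2$ steps, so the expected time is at least $(g/4-1)n/2\ge gn/16$.

*Problem 5.* Let the goal lead into a directed cycle of $\lceil n/g\rceil$ new nodes, and take $H=\lfloor n/2\rfloor$. If $F$ is unsatisfiable, the expected number of distinct nodes is at most $3n/g$. By Jensen's inequality, the expected entropy is at most $\log(3n/g)$.

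If $F$ is satisfiable, use $\pi_d$. With $n_v$ visits to node $v$, the entropy equals $\log H-H^{-1}\sum_vn_v\log n_v$. We bound the expectation of the subtracted term in three parts.

- Corridor nodes contribute at most $2n/H\le5$, by the second moment in Proposition 1.
- The other old nodes contribute at most $t\log H/H\le1$, since $H\ge t^2$.
- The cycle is reached in time with probability at most $2/g$, and each of its nodes is visited at most $g$ times. It contributes at most $2\log g/g\le1$.

The expected entropy is therefore at least $\log n-8$.

In summary, Problems 1–4 have a multiplicative gap of at least $g/80$, and Problem 5 has an additive gap of at least $\log g-10$. Taking $g$ constant proves the first statement. For the second, take $g=\lceil\log|F|\rceil$. The reduction then runs in quasi-polynomial time and $\log n\le g^{A+1}$, so $c=1/(3A+3)$ suffices. ∎

The obstacle also applies to finding good policies. An agent that acts in polynomial time and guarantees a constant fraction of the optimum in Problem 2 could be simulated to distinguish the two cases. This would place NP in BPP.

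## 7 Conclusion

When exploration is measured by path entropy, constrained nodes can be absorbed into the costs [1]. When it is measured by the number of nodes visited, they change the nature of the problem. Constant-factor approximation is possible on deterministic directed graphs, and becomes NP-hard once some transition probabilities are fixed.

Three questions remain. First, the exponent $c$ obtained here is small, and we do not know its best value. Second, our networks are directed, and the undirected case is not addressed. Third, the construction gives no gap for visiting *every* node, because even the policy of Proposition 1 leaves a few rooms unfinished.

---

## Appendix: proofs of the main results

### A The schedule for a satisfiable formula

We prove Lemma 1. Let $(a_u)$ pass all the tests. The schedule uses every sender once, in three phases.

1. The $R-1$ label senders of each variable $u$ intend the $R-1$ distinct receivers $(u,a)$ with $a\ne a_u$.
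2. Each test sender $e=(u,v)$ selects $(a_u,a_v)$. It intends $\bar e$ if that receiver is still untraversed, and $(u,a_u)$ otherwise.
3. Each spare sender goes to an untraversed receiver. One exists because fewer than $s$ rounds have been played.

Within each phase, the senders are used in a fixed order. Call a stray outcome a *fault*. Conditionally on the past, a round has a fault with probability at most $R\rho$. Charge a fault to test $e$ if it occurs in the round of $e$ or leads to $\bar e$. Each fault is charged to exactly one test. The faults charged to a given test occur within a fixed set of at most $2R$ rounds.

Consider how a receiver can be traversed twice. Phase 3 never causes this.

- A receiver $(u,a)$ with $a\ne a_u$ can be reached by only one round of phases 1 and 2.
- Two arrivals at $\bar e$ require two faults charged to $e$, since $e$ intends $\bar e$ only when it is untraversed.
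- An arrival at $(u,a_u)$ in phases 1 and 2 comes from a test involving $u$, and requires a fault charged to that test. Two arrivals therefore require two faults.

Thus a repeated arrival at a given receiver requires two faults within a fixed set of at most $2R^2$ rounds. This has probability at most

$$
\binom{2R^2}{2}(R\rho)^2\le2R^{-26}.
$$

No receiver is traversed more than $2R$ times, so $\mathbb E[N_p^2]\le1+8R^{-24}$.

There are $s$ rounds and $s$ receivers, so the number of untraversed receivers equals the number of repeated arrivals. Its expectation is at most $s\cdot2R\cdot2R^{-26}=4\eta s$. Dividing by the $2s$ ports gives $2\eta$. ∎

### B Waste and shortfall for an unsatisfiable formula

We prove Lemma 2. Call $Y_p=\min(W_p,w)$ the **load** of port $p$. We write $Y_p(T)$ for its value after round $T$, and $Y_p$ for its final value. Put

$$
\omega_p=\mathbb E[N_p-Y_p],\qquad \zeta_p=\mathbb E[(w-\kappa-Y_p)^+],\qquad \Omega=\sum_p(\omega_p+\zeta_p).
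$$

Let $\Omega_u$ be the part of $\Omega$ coming from the label senders of $u$ and the receivers $(u,a)$.

#### B.1 Relating traversals to loads

Let $\xi$ denote the increase of load during a traversal. By (W), $1-\xi$ has nonnegative conditional mean. Let $\mathcal T$ be any family of traversals of $p$ in which membership is decided by the start of the traversal. Summing over $\mathcal T$ and over its complement gives

$$
0\le\mathbb E\sum_{\mathcal T}(1-\xi)\le\omega_p. \tag{B.1}
$$

These sums are integrable because $\mathbb E[N_p]<\infty$ and $0\le\xi\le w$.

Call a sender **done** once its load is at least $w-2\kappa$. This threshold is positive, so no sender is done initially. Let $T_u$ be the first round after which all the label senders of $u$ are done. Let $T_e$ be the first round after which the test sender $e$ is done. If such a round does not exist, use the end of the play instead.

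Let $p$ be a label or test sender and $T$ the corresponding time. Then $Y_p(T)\ge\min(w-2\kappa,Y_p)$. Whether a round occurs no later than $T$ is known at its start. Hence (B.1) gives

$$
\mathbb E[\text{number of rounds of }p\text{ up to }T]\ge w-2\kappa-\zeta_p. \tag{B.2}
$$

Call a receiver **open** if its load is at most $w-1/2$, and **full** otherwise. A round is **risky** if, when its action is chosen, some possible outcome is a full receiver.

A risky round reaches a full receiver with probability at least $\rho$. Every traversal of a full receiver has $\xi<1/2$. Applying (B.1) to these traversals gives

$$
\mathbb E[\text{number of risky rounds}]\le2\Omega/\rho. \tag{B.3}
$$

#### B.2 Counting the open receivers

Let $b_u$ be the expected number of rounds up to $T_u$ that go from a label sender of $u$ to a receiver $(u,a)$. A round strays with probability at most $R\rho$. Summing (B.2) over the label senders $p$ of $u$, we get

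$$
b_u\ge(1-R\rho)\Big((R-1)(w-2\kappa)-\sum_p\zeta_p\Big)\ge(R-3)w-\sum_p\zeta_p, \tag{B.4}
$$

where we used $2R\kappa\le w$ and $R^2\rho\le1$.

By (B.1) and (B.4),

$$
\mathbb E\sum_a\big(w-Y_{(u,a)}(T_u)\big)\le Rw-b_u+\sum_a\omega_{(u,a)}\le3w+\Omega_u .
$$

Let $\Lambda_u$ be the list of labels $a$ such that $(u,a)$ is open after round $T_u$. Each such label contributes at least $1/2$ to the sum on the left, so

$$
\mathbb E|\Lambda_u|\le6w+2\Omega_u. \tag{B.5}
$$

Over the whole play, the receivers $(u,a)$ are traversed at most $Rw+\sum_a\omega_{(u,a)}$ times in expectation. By (B.4), at most $3w+\Omega_u$ of these expected traversals come from test senders. Every other round of a test sender $e$ goes to $\bar e$. Hence (B.2) and (B.1) give

$$
\begin{aligned}
\mathbb E\sum_eY_{\bar e}(T_e)&\ge\sum_e(w-2\kappa-\zeta_e-\omega_{\bar e})-\sum_u(3w+\Omega_u)\\
&\ge(w-2\kappa)|\mathcal Q|-3w|\mathcal X|-\Omega .
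\end{aligned}
$$

Since $w\le8m$ and $|\mathcal X|\le\sigma|\mathcal Q|$, it follows that

$$
\mathbb E\big|\{e:\bar e\text{ is open after }T_e\}\big|\le4\kappa|\mathcal Q|+6w|\mathcal X|+2\Omega\le\tfrac14|\mathcal Q|+2\Omega. \tag{B.6}
$$

#### B.3 Decoding a labeling

In every outcome of the play, each test $e=(u,v)$ satisfies at least one of the following.

1. The sender $e$, or some label sender of $u$ or $v$, is never done.
2. The receiver $\bar e$ is open after round $T_e$.
3. Case 1 fails, and one of the rounds $T_u,T_v,T_e$ is risky.
4. The relation $\Pi_e$ meets $\Lambda_u\times\Lambda_v$.

To see this, suppose the first three cases fail. Rounds $T_u$, $T_v$ and $T_e$ are then played by a label sender of $u$, a label sender of $v$, and the sender $e$, respectively. If $T_e<T_u$, then $\bar e$ is a full stray receiver of round $T_u$, which makes that round risky. Thus $T_u<T_e$, and likewise $T_v<T_e$. Round $T_e$ selects some $(a,b)\in\Pi_e$ and is not risky, so $(u,a)$ and $(v,b)$ are open at that moment. Loads never decrease, so $a\in\Lambda_u$ and $b\in\Lambda_v$.

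We now bound the expected number of tests in each case.

A sender $p$ is never done with probability at most $\zeta_p/\kappa$, and it affects at most $R$ tests. Case 1 therefore accounts for at most $R\Omega/\kappa$ tests. Case 2 is bounded by (B.6). A risky round affects at most $R$ tests, so by (B.3) case 3 accounts for at most $2R\Omega/\rho$.

For case 4, (B.5) gives

$$
\mathbb E\sum_{e=(u,v)}\big(|\Lambda_u|+|\Lambda_v|\big)\le96m|\mathcal Q|+2R\Omega .
$$

So in expectation at most $|\mathcal Q|/8+R\Omega$ tests have $|\Lambda_u|+|\Lambda_v|>768m$. For the remaining tests in case 4, fix the lists and pick an independent uniform label from each nonempty list. Each such test is passed with probability at least $(768m)^{-2}$. Since $F$ is unsatisfiable, there are at most $(768m)^2\sigma|\mathcal Q|\le|\mathcal Q|/8$ of them.

Adding the four bounds,

$$
|\mathcal Q|\le\tfrac12|\mathcal Q|+\Big(\frac R\kappa+2+\frac{2R}\rho+R\Big)\Omega\le\tfrac12|\mathcal Q|+3R^{17}\Omega .
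$$

Finally, $s\le R|\mathcal Q|$, so $\Omega/(2s)\ge1/(12R^{18})\ge R^{-19}$. ∎

### C Analysis of the clock

We prove Lemma 4, following the martingale method of [14]. Condition on any history in which the agent has just moved from hub $j$ to hub $j+1$. For $1\le k\le L+1-j$, let $p_k$ be the probability that it reaches hub $j+k$ before returning to hub $j$.

Stop the walk when it reaches $j$ or $j+k$. Until then, tosses have zero drift and each round has drift $q$. At most $s$ rounds are played in room $j+l$, and only if that room is reached. Optional stopping gives

$$
kp_k\le S_k:=1+(1-\eta)\sum_{l=1}^{k-1}p_l .
$$

Hence $S_{k+1}\le S_k\big(1+(1-\eta)/k\big)$, which can be written as

$$
\frac{S_{k+1}}{k+1}\le\frac{S_k}k\Big(1-\frac\eta{k+1}\Big).
$$

As $S_1=1$, we obtain $p_k\le\prod_{l=2}^k(1-\eta/l)\le2k^{-\eta}$.

The agent never tosses in an unfinished room. If room $j$ is unfinished at the end, some round in it therefore moved the agent to hub $j+1$, after which the agent never returned. The expected number of rounds in room $j$ that cause such a move is at most $qs\le1$. Thus room $j$ stays unfinished with probability at most $2(L+1-j)^{-\eta}$.

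Averaging over the rooms gives

$$
\frac2L\sum_{k=1}^Lk^{-\eta}\le\frac{2L^{-\eta}}{1-\eta}\le4\cdot2^{-1/\eta}\le4\eta. \qquad ∎
$$

### D The induction over levels

We prove Proposition 2. The case $i=0$ holds because $K\le1$. Let $i\ge1$, assume (4) at level $i-1$, and fix $\lambda>0$.

#### D.1 From ports to a room

We claim that every play on a room of $B_i$ satisfies

$$
\mathbb E[K-\lambda W]\le\Gamma_i(\lambda). \tag{D.1}
$$

For $\lambda\le1/m$, the right side is at least $1$. For $\lambda\ge2$, the left side is at most $0$ by (3). So let $1/m<\lambda<2$, and put $\mu=(1-\eta)\lambda$, which lies in $[1/(2m),2]$. By (2),

$$
K-\lambda W=\frac1{2s}\sum_p(K_p-\mu N_p),
$$

where $K_p$ is the coverage of port $p$. Define

$$
w=\frac1{m\mu(\mu-\Delta)},\qquad w'=\frac1{m\mu(\mu+\Delta)} .
$$

Since $\Delta\le\mu/2$, we have $1/(4m)\le w\le8m$ and

$$
0\le w-w'=\frac{2\Delta}{m\mu(\mu^2-\Delta^2)}\le22m^2\Delta\le\kappa .
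$$

A direct calculation shows that, for every $x\ge0$,

$$
\min_{\nu\in\{\mu-\Delta,\,\mu,\,\mu+\Delta\}}\big(\Gamma_{i-1}(\nu)+\nu x\big)=\Gamma_{i-1}(\mu)+\mu x-\Delta\big[(x-w)^++(w'-x)^+\big].
$$

Apply the induction hypothesis to port $p$ with each of these three values of $\nu$. The expectation of $K_p$ exceeds that of the above minimum at $x=W_p$ by at most $3\eta$. With $Y_p=\min(W_p,w)$, we obtain

$$
\mathbb E[K_p-\mu N_p]\le\Gamma_{i-1}(\mu)+3\eta-\mu\,\mathbb E[N_p-W_p]-\Delta\,\mathbb E\big[W_p-Y_p+(w-\kappa-Y_p)^+\big].
$$

By Lemma 3, $\mathbb E[N_p-W_p]\ge0$, so its coefficient $\mu$ may be replaced by the smaller $\Delta$. Averaging over the ports and applying Lemma 2 gives

$$
\mathbb E[K-\lambda W]\le\Gamma_{i-1}(\mu)+3\eta-\Delta R^{-19}.
$$

Because $m\lambda>1$, we have $\Gamma_{i-1}(\mu)\le\Gamma_{i-1}(\lambda)+2\eta$. Since $R^{-22}-5\eta\ge1/d$, inequality (D.1) follows.

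#### D.2 From rooms to a block

For a set $S$ of corridors of a room, let $V(S)$ be the supremum of $\mathbb E[K-\lambda W]$ over all plays on that room, with the corridors in $S$ counted as already traversed. The function $V$ is nondecreasing in $S$. It lies between the fraction of corridors in $S$ and $1$, since the empty play is allowed. By (D.1), $V(\varnothing)\le\Gamma_i(\lambda)$.

Consider a play on $B_i$, and number the rounds played in its $L$ rooms. Suppose round $r$ changes the traversed set of its room from $S$ to $S'$. Put $I_r=V(S')-V(S)\in[0,1]$, and put $I_r=0$ if round $r$ is not played.

One admissible play from $S$ is to play this round and then continue almost optimally from $S'$. Hence

$$
\mathbb E[I_r\mid\mathcal F_r]\le\lambda q\,\mathbf 1\{\text{round }r\text{ is played}\},
$$

where $\mathcal F_r$ is the past up to and including the decision to play round $r$.

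Let $D_r=I_r-\mathbb E[I_r\mid\mathcal F_r]$. Telescoping within each room gives

$$
LK\le LV(\varnothing)+\sum_rI_r\le L\,\Gamma_i(\lambda)+\lambda LW+\sum_rD_r .
$$

The $D_r$ are martingale differences, and the $I_r$ sum to at most $1$ in each room. Therefore

$$
\mathbb E\Big[\Big(\sum_rD_r\Big)^2\Big]\le\mathbb E\sum_rI_r^2\le\mathbb E\sum_rI_r\le L .
$$

It follows that $\mathbb E[(K-\lambda W-\Gamma_i(\lambda))^+]\le L^{-1/2}\le\eta$, which is (4). ∎

---

## References

[1] B. Lebichot, G. Guex, I. Kivimäki and M. Saerens. A constrained randomized shortest-paths framework for optimal exploration. arXiv:1807.04551, 2018.

[2] A. Blum, S. Chawla, D. Karger, T. Lane, A. Meyerson and M. Minkoff. Approximation algorithms for orienteering and discounted-reward TSP. *SIAM Journal on Computing* 37(2), 2007.

[3] E. Hazan, S. Kakade, K. Singh and A. Van Soest. Provably efficient maximum entropy exploration. *ICML*, 2019.

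[4] M. Mutti, R. De Santi and M. Restelli. The importance of non-Markovianity in maximum state entropy exploration. *ICML*, 2022.

[5] F. Nawaz and M. Ornik. Multi-agent, multi-target path planning in Markov decision processes. *IEEE Transactions on Automatic Control*, 2023.

[6] J. Haslegrave, T. Sauerwald and J. Sylvester. Time dependent biased random walks. *ACM Transactions on Algorithms* 18(2), 2022.

[7] O. Svensson, J. Tarnawski and L. Végh. A constant-factor approximation algorithm for the asymmetric traveling salesman problem. *Journal of the ACM* 67(6), 2020.

[8] Directed $k$-tour, $k$-stroll, and orienteering: constant-factor approximations and the effect of time windows. arXiv:2612.20885, 2026.

[9] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. *STOC*, 2003.

[10] M. Prajapat, M. Mutný, M. Zeilinger and A. Krause. Submodular reinforcement learning. *ICLR*, 2024.

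[11] L. Rohwedder and R. Zenklusen. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539, 2026.

[12] C. Papadimitriou, T. Pollner, A. Saberi and D. Wajc. Online stochastic max-weight bipartite matching: beyond prophet inequalities. *EC*, 2021.

[13] I. Benjamini and D. Wilson. Excited random walk. *Electronic Communications in Probability* 8, 2003.

[14] M. Zerner. Multi-excited random walks on integers. *Probability Theory and Related Fields* 133, 2005.

[15] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM* 45(3), 1998.

[16] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing* 27(3), 1998.

[17] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM* 45(4), 1998.
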